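# Equivalence classes of kernels for determinantal pixel processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal pixel process (DPixP) is a determinantal point process on a periodic $N_1\times N_2$ grid with a translation-invariant kernel. Launay, Desolneux and Galerne conjectured that its distribution determines the Fourier coefficients of the kernel up to translation and reflection. At most $2N$ such kernels would then define the same process, where $N=N_1N_2$. We show that this conjecture fails on all grids except nine small ones (up to transposition), and we find what replaces it. On any finite abelian group, we describe all the translation-invariant kernels that have the same principal minors as a given one. We deduce the exact size of the largest equivalence class on every grid, both for general DPixP kernels and for projection kernels. For general kernels, it is $N^{7/4}/2$ on a square grid whose side is a power of 4 larger than 1. Finally, the conjectured statement holds when the Fourier coefficients are supported in a window spanning less than $3/5$ of each side, and the constant $3/5$ is optimal.

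**Keywords:** Determinantal point processes, pixels, identifiability, principal minors, circulant matrices, projection kernels

## 1. Introduction

Determinantal point processes (DPPs) describe random configurations whose points repel one another. On a finite set, a DPP $X$ is specified by a Hermitian matrix $K$ with spectrum in $[0,1]$, through the formula $\mathbb P(A\subset X)=\det K_A$. Samples reveal the principal minors of $K$ and nothing else. Before learning a kernel, one therefore needs to know which kernels share these minors.

Launay, Desolneux and Galerne [8] study this question for the pixel grid $\Omega=\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, with $K(x,y)=C(x-y)$. The function $C$ is called admissible if its Fourier coefficients $\widehat C(\xi)$ lie in $[0,1]$, and the process is denoted by $\mathrm{DPixP}(C)$. Under an irreducibility hypothesis and a rank hypothesis, they prove [8, Proposition 17] that

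$$\mathrm{DPixP}(C')=\mathrm{DPixP}(C)\iff \widehat{C'}(\xi)=\widehat C(\pm\xi-\tau)\ \text{ for some sign, some }\tau\text{ and all }\xi. \tag{1}$$

They conjecture at the end of their Section 4.1 that (1) needs no hypothesis. Their unconditional bound on the size of an equivalence class is $N!$.

For general matrices, the obstruction to such statements is a *cut*, that is, a partition of the indices whose two off-diagonal blocks have rank at most one. Hartfiel and Loewy [5] and Loewy [9] treated irreducible matrices without cuts. Al Ahmadieh [1] showed that a cut allows a partial transposition that preserves the principal minors. Chatterjee, Ghosh, Gurjar and Raj [2] proved that these operations, together with transposition and diagonal similarity, connect any two irreducible matrices with equal principal minors. Related recent work includes [10, 11]. A partial transposition usually destroys translation invariance, and these results do not say which matrices of a class are circulant or how many there are.

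In this paper, we solve the translation-invariant problem. The frequencies split into shells along a chain of subgroups, and each shell can be reflected independently of the others. On the innermost subgroup, one special family of kernels also allows multiplication of the frequencies by any unit. Up to translation, there is no other ambiguity (Theorem 14).

To state the resulting bounds, let $\varphi$ be Euler's function. Let $\ell(n)$ be the largest number of factors at least 3 in a factorization of $n$. Thus, if $n=2^vn'$ with $n'$ odd, $\ell(n)$ is $\lfloor v/2\rfloor$ plus the number of prime factors of $n'$, counted with multiplicity. We prove that the largest class of DPixP kernels has exactly

$$N\,\varphi\big(\operatorname{lcm}(N_1,N_2)\big)\,2^{\ell(\gcd(N_1,N_2))}$$

elements (Theorem 15). For $N\ge2$, the largest class of projection kernels has $N2^{\ell(N)}$ or $N2^{\ell(N)-1}$ elements, according to an explicit rule (Theorem 17). On a $512\times512$ image, the two maxima are $4096N$ and $256N$, against the conjectured $2N$.

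The second section presents the two sources of ambiguity and the first counterexamples. The third section proves that there are no others. The fourth section computes the largest classes and gives a sharp bandwidth condition under which (1) holds.

## 2. Kernels on a finite abelian group

### 2.1 Notations and definitions

Let $G$ be a finite abelian group and $\widehat G$ its group of characters. We write $\widehat G$ additively when its elements are seen as frequencies. A *kernel* is any function $C:G\to\mathbb C$. We set

$$K_C=(C(x-y))_{x,y\in G},\qquad \widehat C(\xi)=\sum_{x\in G}C(x)\overline{\xi(x)},\qquad f_C(z)=\det(K_C+\operatorname{diag}(z)).$$

The eigenvalues of $K_C$ are the numbers $\widehat C(\xi)$, and the coefficients of $f_C$ are its principal minors. Two kernels are *equivalent*, written $C\sim C'$, if $f_C=f_{C'}$. For admissible kernels, this means that they define the same process.

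Equivalent kernels have the same eigenvalues. Hence the class of an admissible kernel contains only admissible kernels. The same holds for *projection kernels*, whose Fourier coefficients are 0 or 1. Equivalence is preserved when both kernels are multiplied by the same constant, or when the same multiple of $\delta_0$ is added to both.

For an integer $u$, we write $C\circ u$ for $x\mapsto C(ux)$. The *reflection* of $C$ is $C_-=C\circ(-1)$, and $C$ is *even* if $C_-=C$. A *modulation* of $C$ is a product $\chi C$ with $\chi\in\widehat G$; it translates the Fourier coefficients. Both operations preserve principal minors. We call $C$ *rigid* if its class contains only the modulations of $C$ and of $C_-$. The conjecture of [8] says that every admissible kernel on $\Omega$ is rigid.

A square matrix is *irreducible* if the directed graph of its non-zero entries is strongly connected. A *cut* of an $n\times n$ matrix $M$ is a set $X$ with $2\le|X|\le n-2$ such that $M_{X\times X^c}$ and $M_{X^c\times X}$ have rank at most one. We use two known results.

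**Proposition 1 (Irreducible matrices [1, Lemma 5.1], [9, Theorem 1])** *Let $M$ be an irreducible complex $n\times n$ matrix.*

1. *The polynomial $\det(M+\operatorname{diag}(z))$ is irreducible.*
2. *If $n\ge4$ and $M$ has no cut, every matrix with the same principal minors as $M$ is diagonally similar to $M$ or to $M^T$.*

Let $G_C$ be the subgroup generated by the support of $C$. We call $C$ *connected* if $G_C=G$. Since $G$ is finite, this means that $K_C$ is irreducible.

**Lemma 2** *The polynomial $f_C$ has one irreducible factor for each coset of $G_C$, involving exactly the variables of that coset. Moreover, $C\sim C'$ if and only if $G_C=G_{C'}$ and the restrictions of $C$ and $C'$ to this subgroup are equivalent.*

**Proof** The matrix $K_C$ is block diagonal along the cosets of $G_C$. Each block is a copy of the irreducible matrix of the restriction. Proposition 1 and unique factorization give both claims. ■

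In particular, a multiple of $\delta_0$ is alone in its class.

**Definition 3 (Splitting subgroups)** *A subgroup $H\ne G$ splits $C$ with character $\chi\in\widehat H$ if*

$$C(x+h)=\chi(h)C(x)\qquad\text{for all }x\notin H,\ h\in H.$$

*The kernel $C$ is primitive if it is connected and no non-zero subgroup splits it. It is aperiodic if no non-zero subgroup splits it with the trivial character.*

### 2.2 Layered kernels

**Definition 4 (Layered kernel)** *Consider a chain $\{0\}=H_0\subsetneq\dots\subsetneq H_r\subset G$ with $r\ge1$, and set $Q_j=H_j/H_{j-1}$. Let $\rho\in\mathbb C$, and let $c_j$ be a kernel on $Q_j$ with $c_j(0)=0$. The kernel $C=[\rho;c_1,\dots,c_r]$ vanishes outside $H_r$ and satisfies*

$$C(0)=\rho,\qquad C(x)=c_j(x+H_{j-1})\quad\text{for }x\in H_j\setminus H_{j-1}.$$

*The $c_j$ are its layers, and $c_r$ is its top layer.*

For $j<r$, the subgroup $H_j$ splits $C$ with the trivial character. If $c_r$ is connected, then $G_C=H_r$.

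Let $L_j\subset\widehat G$ be the group of characters that are trivial on $H_j$. Then $L_{j-1}/L_j$ is the dual of $Q_j$. We call $L_{j-1}\setminus L_j$, for $j<r$, the *$j$-th shell*, and we call $L_{r-1}$ the *core*. If $\xi$ is in the $j$-th shell, or if $j=r$ and $\xi$ is in the core, then

$$\widehat C(\xi)=\sum_{x\in H_{j-1}}C(x)+|H_{j-1}|\,\widehat{c_j}(\xi). \tag{2}$$

Indeed, every coset of $H_j$ other than $H_j$ contributes zero to $\widehat C(\xi)$.

So $\widehat C$ is constant on the cosets of $L_j$ in the $j$-th shell, and on the cosets of $L_r$ in the core. Conversely, every function with this property is the Fourier transform of a layered kernel, because both spaces have dimension $1+\sum_j(|Q_j|-1)$. By (2), reflecting $c_j$ reflects $\widehat C$ on the $j$-th shell and leaves it unchanged elsewhere.

The next proposition amounts to performing the partial transposition of [1, Lemma 4.5] on all the cosets of a subgroup at once. We give a direct proof. Throughout, $J$ is the all-ones matrix and $C+t$ is the sum of $C$ and the constant function $t$.

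**Proposition 5 (Independent reflections)** *If $c'_j\in\{c_j,(c_j)_-\}$ for $j<r$ and $c'_r\sim c_r$, then $[\rho;c_1,\dots,c_r]\sim[\rho;c'_1,\dots,c'_r]$.*

**Proof** Call these kernels $C$ and $C'$. We may assume that $G=H_r$. We use induction on $r$, the case $r=1$ being clear.

Let $H=H_{r-1}$, and let $E$ be the incidence matrix between $G$ and $Q_r$. Then $K_C+\operatorname{diag}(z)=\Delta+EK_{c_r}E^T$, where $\Delta$ is block diagonal with blocks $\Delta_q=K_{C|_H}+\operatorname{diag}(z|_q)$ for $q\in Q_r$. With $w_q=\mathbf 1^T\Delta_q^{-1}\mathbf 1$, we obtain

$$f_C(z)=\det\Delta\cdot\det\big(I+K_{c_r}\operatorname{diag}(w)\big)=\prod_q\det\Delta_q\cdot\sum_{A\subset Q_r}\det (K_{c_r})_A\prod_{q\in A}w_q .$$

Moreover, $f_{C|_H+t}(z|_q)=\det(\Delta_q+tJ)=(1+tw_q)\det\Delta_q$. Thus $f_C$ is determined by $f_{c_r}$ and the polynomials $f_{C|_H+t}$, $t\in\mathbb C$.

The kernels $C|_H+t$ and $C'|_H+t$ have $r-1$ layers, and corresponding layers are equal or reflections of each other. They are equivalent by induction, so $f_C=f_{C'}$. ■

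**Example 1** *Let $N_1\ge3$ and $N_2\ge6$. Consider the two sets of frequencies*

$$S_\pm=\big(\{\pm1\}\times\mathbb Z_{N_2}\big)\cup\big(\{0\}\times\{0,1,3\}\big).$$

*They differ by a reflection of the shell around the core $\{0\}\times\mathbb Z_{N_2}$, so they define the same projection DPixP. Yet no map $\xi\mapsto\pm\xi+\tau$ sends $S_+$ to $S_-$. Such a map must preserve the incomplete row. Since $\{0,1,3\}$ is not a translate of its reflection modulo $N_2\ge6$, the sign is $+$ and $\tau_1=0$. The complete row then cannot move.*

Frequency sets of this shape, a union of cosets together with part of one further coset, are the quasi-periodic sets of Kemperman [7].

### 2.3 Geometric kernels

The second source of ambiguity does not require any subgroup.

**Definition 6 (Geometric kernel)** *A kernel $c$ on a cyclic group of order $n\ge3$ is geometric if there are a generator $g$ and numbers $a\ne0$, $\omega\in\mathbb C$ such that*

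$$c(kg)=a\,\omega^{k-1}\qquad(1\le k\le n-1),$$

*with the convention $0^0=1$. We let $U(c)$ be the group of units modulo $n$ if $c$ is geometric, and $U(c)=\{\pm1\}$ for any other kernel.*

The principal minors of these kernels depend only on their size. Matrices with this property were classified by Huang and Oeding [6]. We prove the few facts that we need.

**Proposition 7 (Multipliers)** *Let $c$ be geometric.*

1. *For every $u\in U(c)$, we have $c\circ u\sim c$.*
2. *Every geometric kernel equivalent to $c$ is a modulation of some $c\circ u$, $u\in U(c)$.*
3. *If $\omega^n=1$, all the $c\circ u$ are modulations of $c$. Otherwise, the $n$ Fourier coefficients of $c$ are distinct, and no two of the $\varphi(n)$ kernels $c\circ u$ are modulations of each other.*

**Proof** We may assume that $c(0)=0$. If $\omega\ne0$, set $\alpha=a/\omega$ and $\beta=\alpha\omega^n$. For $0\le j,k<n$, the entry $c((j-k)g)$ equals $\alpha\omega^{j-k}$ if $j>k$ and $\beta\omega^{j-k}$ if $j<k$. So $K_c$ is diagonally similar to the matrix with $\alpha$ below the diagonal and $\beta$ above it. Its principal minors depend only on their size, and by continuity this remains true for $\omega=0$. They are therefore invariant under every permutation of the group, which proves 1.

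Let $c'\sim c$ be geometric. After composing it with a unit, we may assume that it has the same generator $g$. The principal minors of order two equal $-a^2\omega^{n-2}$, so $\omega=0$ if and only if $\omega'=0$. In that case the determinant gives $a'^n=a^n$, and $c'$ is a modulation of $c$.

Otherwise, the principal minors of orders two and three are $-\alpha\beta$ and $\alpha\beta(\alpha+\beta)$, so $\{\alpha',\beta'\}=\{\alpha,\beta\}$. Reflection exchanges $\alpha$ and $\beta$, so we may assume that $(\alpha',\beta')=(\alpha,\beta)$. Then $\omega'^n=\omega^n$, and $c'$ is again a modulation of $c$. This proves 2.

If $\omega^n=1$, then $c$ is a multiple of a character away from 0, and the first part of 3 follows. If $\omega^n\ne1$, then

$$\widehat c(\xi)=a\,\frac{\zeta-\omega^{n-1}}{1-\omega\zeta},\qquad\zeta=\overline{\xi(g)}.$$

This Möbius function of $\zeta$ is non-degenerate, so $\widehat c$ is injective. If $c\circ u=\chi\cdot(c\circ v)$, injectivity gives $u^{-1}\xi=v^{-1}(\xi-\chi)$ for all $\xi$. Hence $u=v$. ■

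**Example 2** *For $n\ge2$, define $\gamma_n$ on $\mathbb Z_n$ by $\gamma_n(0)=0$ and $\gamma_n(k)=ie^{i\pi k/n}$ for $1\le k\le n-1$. Then $\gamma_n(-k)=\overline{\gamma_n(k)}$, and*

$$\widehat{\gamma_n}(\xi)=\cot\frac{(2\xi-1)\pi}{2n}.$$

*For $n\ge3$, this kernel is geometric with $\omega^n=-1$, and it is not even.*

*On the $1\times5$ grid, $C=\frac12\delta_0+\frac17\gamma_5$ is admissible. Its Fourier coefficients at $\xi=1,\dots,5$ are approximately $0.94,\ 0.60,\ 0.50,\ 0.40,\ 0.06$. The kernel $C\circ2$ defines the same process. The largest and smallest Fourier coefficients are cyclic neighbours for $C$ but not for $C\circ2$, so (1) fails.*

**Remark 8** *Appendix B.1 of [8] concludes that (1) holds for irreducible kernels with a cut on the $1\times5$ grid. The argument uses the relation $\theta_2=-3\theta_1$ between the arguments of $C(1)$ and $C(2)$ for every cut. That relation corresponds to the cut $\{0,2\}$, whereas the cut $\{0,1\}$ gives $\theta_1=3\theta_2$. The multiplier 2 exchanges the two cases.*

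## 3. Identifiability

We now show that Propositions 5 and 7 account for all the ambiguity. Equivalent matrices need not have the same cuts [2], so the first task is to recover the chain of subgroups from the principal minors.

### 3.1 Recovering the layers

**Lemma 9** *Let $C$ be connected and $C'\sim C$. Every subgroup $H$ that splits $C$ also splits $C'$. If both characters are trivial, then the kernels induced by $C$ and $C'$ on $G/H$, with value 0 at the origin, are equivalent.*

**Proof** Extend each $\eta\in\widehat H$ to a character $\tilde\eta$ of $G$, extending the trivial character trivially. Define a kernel on $G/H$ by

$$C_\eta(q)=\sum_{x\in q}C(x)\overline{\tilde\eta(x)}.$$

By Fourier inversion on each coset, $H$ splits $C$ with character $\chi$ if and only if $C_\eta$ is a multiple of $\delta_0$ for every $\eta\ne\chi$.

Take $z$ constant on the cosets of $H$, and view it as a vector indexed by $G/H$. The space $\mathbb C^G$ is the direct sum of the subspaces $\{\tilde\eta\, v:\ v\in\mathbb C^{G/H}\}$. The matrix $K_C+\operatorname{diag}(z)$ preserves each of them and acts on $v$ as $K_{C_\eta}+\operatorname{diag}(z)$. Consequently

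$$\prod_{\eta\in\widehat H}f_{C_\eta}=\prod_{\eta\in\widehat H}f_{C'_\eta}. \tag{3}$$

Suppose that $H$ splits $C$ with character $\chi$. Then $C_\chi$ is connected, because $C$ is. So $f_{C_\chi}$ is irreducible of degree $|G/H|\ge2$, and all the other irreducible factors on the left of (3) have degree one.

By Lemma 2, each $C'_\eta$ that is not a multiple of $\delta_0$ contributes an irreducible factor of degree at least two to the right of (3). There is therefore exactly one such $\eta$, say $\chi'$, and $H$ splits $C'$ with character $\chi'$.

Moreover, $f_{C_\chi}$ divides $f_{C'_{\chi'}}$. These polynomials have the same degree and the same leading term, so they are equal. When $\chi$ and $\chi'$ are trivial, $C_\chi$ and $C'_{\chi'}$ equal $|H|$ times the induced kernels away from the origin. This gives the last claim. ■

The lower layers satisfy a stronger condition than equivalence.

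**Lemma 10** *Let $C=[\rho;c_1,\dots,c_r]$ and $C'=[\rho;c'_1,\dots,c'_r]$ be equivalent kernels, layered along the same chain, with $c_r\ne0$. Then $c_j+t\sim c'_j+t$ for all $j<r$ and all $t\in\mathbb C$.*

**Proof** Choose $y\notin H_{r-1}$ with $C(y)\ne0$. Let $p\ge2$ be its order modulo $H_j$, and set $Y=\{y,2y,\dots,(p-1)y\}$. Write $M=K_C+\operatorname{diag}(z)$.

For $x\in H_j$ and $y'\in Y$, the entries $C(x-y')$ and $C(y'-x)$ do not depend on $x$. Taking a Schur complement, we obtain for every non-empty $T\subset H_j$

$$\det M_{T\cup Y}=\det M_Y\cdot\det(M_T+\tau J), \tag{4}$$

where $\tau$ is a rational function of $z|_Y$ that does not depend on $T$. For $T=\{0\}$, this reads $\det M_{\{0\}\cup Y}=(\rho+z_0+\tau)\det M_Y$. So $\tau$ is determined by the principal minors, and it is the same for $C$ and $C'$.

The entries of $K_C$ at $((k+1)y,ky)$ for $0\le k\le p-2$ equal $C(y)$. So does the entry at $(0,(p-1)y)$, because $py\in H_j$. The restriction of $K_C$ to $\{0\}\cup Y$ is therefore irreducible. By Proposition 1, $\tau$ is not constant, so it takes infinitely many values.

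Now let $T$ be a set of representatives of $Q_j$, so that $(K_C)_T=\rho I+K_{c_j}$. By (4), $f_{c_j+t}=f_{c'_j+t}$ for infinitely many $t$, and hence for all $t$. ■

### 3.2 Primitive kernels

The next proof adapts the method of atoms from the connectivity theory of Cayley graphs [4]. It is also inspired by Cunningham's decomposition of a graph along its splits [3].

**Lemma 11** *If $c$ is primitive and $K_c$ has a cut, then $c$ is geometric.*

**Proof** Let $Q$ be the group, $n=|Q|$ and $K=K_c$. Set

$$\kappa(X)=\operatorname{rank}K_{X^c\times X}+\operatorname{rank}K_{X\times X^c}.$$

This function is invariant under translation and complementation. It is submodular, because $|X|+\operatorname{rank}K_{X^c\times X}$ is the dimension of the span of the vectors $\delta_x$ and $K\delta_x$, $x\in X$. By irreducibility, $\kappa(X)\ge2$ for every non-empty $X\ne Q$. The cuts are the sets with $\kappa(X)=2$ and $2\le|X|\le n-2$.

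Let $X$ be a cut of minimal size. Then $|X|\le n/2$, and we may assume that $0\in X$.

Suppose first that $X+g=X$ for all $g\in X$, so that $X$ is a subgroup. The block $K_{X^c\times X}$ has rank one, and its column indexed by 0 is non-zero because $c$ is connected. Hence $c(x+h)=\chi(h)c(x)$ for $x\notin X$ and $h\in X$, with some function $\chi$. Applying this identity twice shows that $\chi$ is a character. So $X$ splits $c$, a contradiction.

There is thus $g\in X$ with $Y=X+g\ne X$. The sets $X\cap Y$, $X\setminus Y$ and $Y\setminus X$ are non-empty, and $|X\cup Y|<n$. Submodularity, applied to $(X,Y)$ and to $(X,Y^c)$, gives $\kappa(X\cap Y)=\kappa(X\setminus Y)=2$. By minimality, both sets are singletons, so $X=\{0,g\}$.

The vectors $(c(x))_{x\notin X}$ and $(c(x-g))_{x\notin X}$ are then linearly dependent. If the second one is zero, $c$ is supported in $\{0,-g\}$. Being connected, it is geometric with $\omega=0$.

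Otherwise, there is $\omega$ such that $c(x)=\omega\,c(x-g)$ for all $x\notin\{0,g\}$. Let $H$ be the subgroup generated by $g$. If $H\ne Q$, this relation holds outside $H$, where $c$ is not identically zero. Then $\omega^{|H|}=1$ and $H$ splits $c$, which is impossible. So $H=Q$ and $c$ is geometric. ■

**Proposition 12 (Identifiability for primitive kernels)** *The class of a primitive kernel $c$ on a group $Q\neq\{0\}$ consists of the modulations of the kernels $c\circ u$, $u\in U(c)$.*

**Proof** These kernels are equivalent to $c$ by Proposition 7. Conversely, let $c'\sim c$. By Lemmas 2 and 9, $c'$ is primitive.

If $|Q|=2$, the two kernels agree up to the sign of their value off the origin, which is a modulation. If $|Q|=3$, every connected kernel is geometric. If $|Q|\ge4$ and both matrices have a cut, both kernels are geometric by Lemma 11. In these last two cases, Proposition 7 concludes.

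In the remaining case, Proposition 1 applies to one of the two matrices. After possibly reflecting $c$, we have $c'(x-y)=\lambda(x)c(x-y)/\lambda(y)$ for a nowhere vanishing function $\lambda$. For $h$ in the support of $c$, the ratio $\lambda(y+h)/\lambda(y)$ does not depend on $y$. The elements $h$ with this property form a subgroup, which must be $Q$. So $\chi=\lambda/\lambda(0)$ is a character and $c'=\chi c$. ■

Under the stronger condition of Lemma 10, modulations and multipliers disappear.

**Lemma 13** *Let $c$ be an aperiodic kernel on $Q\neq\{0\}$. If $c+t\sim c'+t$ for all $t\in\mathbb C$, then $c'\in\{c,c_-\}$.*

**Proof** Take $t$ large. Then $c+t$ has no zero, so it is connected. Suppose that a non-zero subgroup splits it with character $\chi$. Then $\chi(h)=(c(x+h)+t)/(c(x)+t)$ is a $|Q|$-th root of unity close to 1. So $\chi$ is trivial, which contradicts aperiodicity. Hence $c+t$ is primitive.

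By Proposition 12, $c'+t=\chi_t\cdot(c\circ u_t+t)$ with $u_t\in U(c+t)$. The same argument shows that $\chi_t$ is trivial for large $t$, so $c'=c\circ u_t$. If $u_t=\pm1$ for one such $t$, we are done.

Otherwise, $n=|Q|\ge5$ and $c+t$ is geometric for all large $t$. One generator $g$ serves for infinitely many $t$. Therefore

$$(c(kg)+t)^2=(c((k-1)g)+t)\,(c((k+1)g)+t),\qquad2\le k\le n-2,$$

as polynomials in $t$. Comparing roots shows that $c$ is constant away from the origin. Thus $c'=c\circ u_t=c$. ■

### 3.3 Equivalence classes of kernels

For a layered kernel, let $s$ be the number of indices $j<r$ such that $c_j$ is not even. Let $m$ be the number of kernels $c_r\circ u$, $u\in U(c_r)$, counted up to modulation. By Proposition 7, $m=\varphi(|Q_r|)$ if $c_r$ is geometric with $\omega^{|Q_r|}\ne1$. Otherwise $m\le2$. In all cases, $m\ge2$ if and only if $(c_r)_-$ is not a modulation of $c_r$.

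We say that a layered kernel is in *normal form* if $c_r$ is primitive and $c_1,\dots,c_{r-1}$ are aperiodic. We can now prove the main theorem.

**Theorem 14 (Identifiability for translation-invariant kernels)** *Let $G$ be a finite abelian group.*

1. *Every kernel on $G$ that is not a multiple of $\delta_0$ has a modulation in normal form.*
2. *Let $C=[\rho;c_1,\dots,c_r]$ with $c_r$ connected. The kernels*

$$\chi\cdot[\rho;c_1\circ u_1,\dots,c_r\circ u_r],\qquad\chi\in\widehat G,\quad u_1,\dots,u_{r-1}\in\{\pm1\},\quad u_r\in U(c_r), \tag{5}$$

*are equivalent to $C$, and exactly $|H_r|\,m\,2^s$ of them are distinct.*

3. *If $C$ is in normal form, the kernels (5) form its whole equivalence class, and $C$ is rigid if and only if $m2^s\le2$.*

**Proof** By Lemma 2, and since characters of a subgroup extend to $G$, we may assume that the kernels are connected, so that $H_r=G$.

We start with an observation. Suppose that $H_1\subsetneq\dots\subsetneq H_{r-1}$ split a connected kernel. Modulation does not change which subgroups split it, and we can modulate it so that the character of $H_{r-1}$ is trivial. The kernel has a non-zero value outside $H_{r-1}$. Testing Definition 3 at that point shows that the characters of all the $H_j$ are trivial. The modulated kernel is therefore layered along the chain.

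*Proof of 1.* Apply the observation to a maximal chain of splitting subgroups. The top layer is connected. If $H_{r-1}\subsetneq H\subsetneq G$ and $H/H_{r-1}$ splits $c_r$, then $H$ splits the kernel. The same is true if $j<r$, $H_{j-1}\subsetneq H\subsetneq H_j$ and $H/H_{j-1}$ splits $c_j$ with the trivial character. Maximality excludes both cases.

*Proof of 2.* Equivalence follows from Propositions 5 and 7. A connected kernel has $|G|$ distinct modulations. Suppose that two of the bracketed kernels in (5) differ by a character $\chi$. Both are constant and non-zero on some coset of $H_{r-1}$, so $\chi$ is trivial on $H_{r-1}$. Hence they differ by a modulation exactly when their lower layers are equal and their top layers differ by a modulation. There are thus $m2^s$ orbits under modulation, each of size $|G|$.

*Proof of 3.* Let $C'\sim C$. By Lemma 9, all the $H_j$ with $j<r$ split $C'$. By the observation, we may assume that $C'=[\rho;c'_1,\dots,c'_r]$.

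Lemma 9 gives $c'_r\sim c_r$. By Proposition 12, $c'_r$ is a modulation of some $c_r\circ u_r$. The character involved lifts to a character of $G$ that is trivial on $H_{r-1}$, so we can remove it without changing the lower layers. Lemmas 10 and 13 give $c'_j\in\{c_j,(c_j)_-\}$ for $j<r$. So $C'$ has the form (5).

Finally, a rigid kernel has at most two orbits under modulation in its class, and a kernel with one orbit is rigid. If $m2^s=2$, then either one lower layer is not even or $(c_r)_-$ is not a modulation of $c_r$. In both cases $C_-$ lies in the second orbit, and $C$ is rigid. ■

## 4. Extreme cases of ambiguity

We return to the grid $\Omega$ and set $d=\gcd(N_1,N_2)$ and $D=\operatorname{lcm}(N_1,N_2)$. Then $\Omega\simeq\mathbb Z_d\times\mathbb Z_D$.

Call a lower layer *active* if it is not even, and call the top layer active if $m\ge2$. The group of an active layer has an element of order greater than 2. In particular, it has at least 3 elements. If $4\nmid D$, its order is divisible by an odd prime.

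### 4.1 General kernels

**Theorem 15 (Largest equivalence class)** *The largest number of admissible kernels on $\Omega$ that define the same DPixP is exactly*

$$N\,\varphi(D)\,2^{\ell(d)}.$$

**Proof** *Upper bound.* Consider a kernel in normal form. By Theorem 14, it suffices to prove that $m2^s\le\varphi(D)2^{\ell(d)}$.

Let $n$ be the exponent of $Q_r$. Then $n$ divides $D$, $m\le\varphi(n)$, and $|H_{r-1}|$ divides $dD/n$. Write $d=2^ad'$, $D=2^bD'$ and $n=2^cn'$ with $d',D',n'$ odd. Multiplying an integer by an odd prime at least doubles $\varphi$, so

$$\varphi(n')\,2^{\ell(D'/n')}\le\varphi(D'). \tag{6}$$

If $b\le1$, every active layer uses an odd prime factor. Then $s\le\ell(d')+\ell(D'/n')$, and (6) concludes.

If $b\ge2$, we have

$$s\le\ell(dD/n)\le\ell(d)+\ell(D'/n')+\lceil(b-c)/2\rceil.$$

It remains to combine (6) with $\varphi(2^c)\,2^{\lceil(b-c)/2\rceil}\le2^{b-1}$. This inequality is clear for $c\ge1$, and it holds for $c=0$ because $b\ge2$.

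*Lower bound.* If $D\le2$, the formula equals $N$, and any connected admissible kernel has $N$ modulations.

If $D\ge3$, take $H_{r-1}=\mathbb Z_d\times\{0\}$ and $H_r=\Omega$. Choose a chain in $H_{r-1}$ with $\ell(d)$ quotients of order at least 3. All the $Q_j$ are cyclic. Set

$$C=\big[\tfrac12;\ \epsilon\gamma_{|Q_1|},\dots,\epsilon\gamma_{|Q_r|}\big],$$

with $\gamma_n$ as in Example 2. Its Fourier coefficients are real, and they lie in $[0,1]$ for small $\epsilon>0$. Here $s=\ell(d)$ and $m=\varphi(D)$, so part 2 of Theorem 14 provides the required number of kernels. ■

For coprime sides, the maximum is $N\varphi(N)$. For a square grid of side $4^k$, $k\ge1$, it is $N^{7/4}/2$.

**Corollary 16** *Equivalence (1) holds for all admissible kernels if and only if the grid, up to transposition, is one of*

$$1\times1,\quad1\times2,\quad1\times3,\quad1\times4,\quad1\times6,\quad2\times2,\quad2\times3,\quad2\times4,\quad2\times6.$$

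**Proof** Let $R=\varphi(D)2^{\ell(d)}$. If $R>2$, some class has more than $2N$ elements. If $R\le2$, the proof above gives $m2^s\le2$ for every normal form, so every kernel is rigid. When $d\ge3$, we have $R\ge4$. Thus $R\le2$ exactly when $d\le2$ and $D\in\{1,2,3,4,6\}$, which gives the list. ■

### 4.2 Projection kernels

Projection kernels give the most repulsive DPixPs, and they are the ones that the estimator of [8] recovers best. They allow no multipliers other than $\pm1$, but they can have many active layers.

**Theorem 17 (Largest class of projection kernels)** *Let $N\ge2$. Set $\varepsilon=1$ if $N=4^a3^b5^c$ for some integers $a,b,c\ge0$, or if $N_1\equiv N_2\equiv2\pmod4$. Set $\varepsilon=0$ otherwise. The largest number of projection kernels on $\Omega$ that define the same DPixP is exactly*

$$N\,2^{\ell(N)-\varepsilon}.$$

**Proof** *Upper bound.* Consider a projection kernel in normal form. If $m>2$, then Proposition 7 and (2) show that $\widehat C$ takes at least five values, which is impossible. So the class has $|H_r|2^k$ elements, where $k\le\ell(N)$ is the number of active layers.

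This proves the bound if $\varepsilon=0$ or if $H_r\ne\Omega$. Assume that $H_r=\Omega$. If $N_1\equiv N_2\equiv2\pmod4$, each active layer uses an odd prime factor, so $k\le\ell(N)-1$.

Now let $N=4^a3^b5^c$, and suppose that $k=\ell(N)$. Give weight $1/2$ to the prime 2 and weight 1 to each odd prime, and extend additively over products. Then $N$ has weight $\ell(N)$. The order of every layer has positive weight, and that of an active layer has weight at least 1. So all layers are active and have weight 1.

In particular, the core has at most five elements. On the core, $\widehat C$ is the indicator of a set, and this set or its complement has at most two elements. It is therefore a translate of its reflection. By (2), the top layer is not active, a contradiction.

*Lower bound.* Choose a subgroup $L\subset\widehat\Omega$ of prime order $p$ and a chain

$$\{0\}=L_r\subsetneq L_{r-1}=L\subsetneq\dots\subsetneq L_0=\widehat\Omega.$$

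We build a set $S$ of frequencies. In the core $L\simeq\mathbb Z_p$, take $\{0,1,3\}$ if $p\ge7$ and $\{0\}$ otherwise. For each $j<r$ such that $L_{j-1}/L_j$ has an element of order greater than 2, add one such coset of $L_j$.

The kernel with $\widehat C=\mathbf 1_S$ is layered. Its top layer is non-zero on a group of prime order, so it is connected. Each added coset gives an active lower layer, and the top layer is active if $p\ge7$.

By Lemma 19 in Appendix A, the chain can be chosen so that $s=\ell(N/p)$, provided that the Sylow 2-subgroup of $\widehat\Omega/L$ is not $\mathbb Z_2^2$. We choose $L$ as follows.

- If $N_1\equiv N_2\equiv2\pmod4$, take $p=2$. Then $s=\ell(N)-1$.
- If the exponent of 2 in $N$ is odd, take $p=2$. The proviso only matters when the Sylow 2-subgroup of $\widehat\Omega$ is $\mathbb Z_2\times\mathbb Z_4$, and we then take $L=\mathbb Z_2\times\{0\}$. We get $s=\ell(N)$.
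- Otherwise, take for $p$ the largest prime factor of $N$. The proviso holds and $s=\ell(N)-1$. The top layer is also active unless $N=4^a3^b5^c$.

In each case, part 2 of Theorem 14 gives at least $N2^{\ell(N)-\varepsilon}$ equivalent kernels. ■

For instance, on a square grid of side $3^k$, $k\ge1$, the maximum is $N^{1+\log_32}/2$.

### 4.3 Band-limited kernels

All the examples above have widely spread frequencies. This is unavoidable, which helps to explain why usual low-pass kernels give no counterexample.

**Proposition 18 (Sharp bandwidth condition)** *Suppose that $\widehat C$ vanishes outside a window*

$$\{\tau_1,\dots,\tau_1+w_1\}\times\{\tau_2,\dots,\tau_2+w_2\},\qquad w_1<\tfrac35N_1,\quad w_2<\tfrac35N_2,$$

*where frequencies are taken modulo $N_1$ and $N_2$. Then $C$ is rigid. If 5 divides $N_1$, there is a non-rigid admissible kernel with $w_1=\frac35N_1$ and $w_2=0$.*

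**Proof** Suppose that, for $\nu=1$ or $2$, the $\nu$-th side of the window contains $t$ points of a coset of the subgroup of order $k$ of $\mathbb Z_{N_\nu}$. Then

$$w_\nu\ge\frac{t-1}{k}N_\nu. \tag{7}$$

Modulation only translates the window, so we may assume that $C$ is in normal form. Suppose that $m2^s>2$.

If $s\ge1$, there are two active layers, of indices $j<j'$. Since $\widehat C$ is not even on the $j$-th shell, it is non-zero on a whole coset of $L_j$. Since $L_j\supset L_{j'-1}$, the group $L_j$ has an element of order greater than 2. One of its two coordinate projections therefore has order $k\ge3$. Then (7) with $t=k$ gives $w_\nu\ge\frac23N_\nu$, a contradiction.

If $s=0$, then $Q_r$ is cyclic of order $n$ with $\varphi(n)=m>2$. By Proposition 7 and (2), $\widehat C$ takes distinct values on the $n\ge5$ cosets of $L_r$ in the core. It is thus non-zero on at least $4/5$ of the core.

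One coordinate projection of the core has order $k\ge4$, since otherwise $n$ would divide 6. So (7) holds with some integer $t\ge4k/5$. We have $(t-1)/k\ge3/4$ if $k=4$, and $(t-1)/k\ge4/5-1/k\ge3/5$ if $k\ge5$. This is again a contradiction, and $C$ is rigid.

For the last claim, set

$$\widehat C\Big(\frac{kN_1}{5},0\Big)=\frac17\Big(\cot\frac{(2k-1)\pi}{10}+\cot\frac{\pi}{10}\Big),\qquad k=1,\dots,5,$$

and $\widehat C=0$ elsewhere. These values lie in $[0,1]$, and the one for $k=5$ is zero. The kernel is layered, with a core of order 5. By (2), its top layer is a non-zero multiple of $\gamma_5$. So $m=4$ and $C$ is not rigid. ■

## 5. Conclusion

We determined what the distribution of a DPixP says about its translation-invariant kernel. Besides a translation of the frequencies, it leaves open one reflection for each shell, and a reflection or a multiplier on the core. The resulting bounds are exact on every grid, for general kernels and for projection kernels. No number of samples can remove this ambiguity, so an estimation error should in general be measured modulo the transformations (5). For kernels that satisfy the bandwidth condition of Proposition 18, translation and reflection are enough, as in [8]. Our proofs use principal minors of all orders. It would be interesting to know the smallest order of correlations that determines the distribution on a given grid.

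## Appendix A. Chains of subgroups

**Lemma 19** *Let $A$ be a finite abelian group generated by two elements, whose Sylow 2-subgroup is not $\mathbb Z_2^2$. Then $A$ has a chain of subgroups in which $\ell(|A|)$ successive quotients contain an element of order greater than 2.*

**Proof** We treat the Sylow subgroups one after the other. For odd primes, a composition series is suitable.

Write the Sylow 2-subgroup as $\mathbb Z_{2^a}\times\mathbb Z_{2^b}$ with $a\le b$. If $a$ or $b$ is even, filtering each factor separately gives $\lfloor a/2\rfloor+\lfloor b/2\rfloor=\lfloor(a+b)/2\rfloor$ quotients isomorphic to $\mathbb Z_4$.

If both are odd, then $b\ge3$. After $(a+b-4)/2$ such quotients, we are left with $\mathbb Z_2\times\mathbb Z_8$. There, the subgroup generated by $(1,2)$ and the corresponding quotient are both isomorphic to $\mathbb Z_4$. ■

## References

[1] A. Al Ahmadieh. The fiber of the principal minor map. arXiv:2309.00806, 2023.

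[2] A. Chatterjee, S. Ghosh, R. Gurjar, and R. Raj. Characterizing and testing principal minor equivalence of matrices. arXiv:2410.01961, 2024.

[3] W. H. Cunningham. Decomposition of directed graphs. SIAM Journal on Algebraic and Discrete Methods, 3(2):214–228, 1982.

[4] Y. O. Hamidoune. On the connectivity of Cayley digraphs. European Journal of Combinatorics, 5:309–312, 1984.

[5] D. J. Hartfiel and R. Loewy. On matrices having equal corresponding principal minors. Linear Algebra and its Applications, 58:147–167, 1984.

[6] H. Huang and L. Oeding. Symmetrization of principal minors and cycle-sums. arXiv:1510.02515, 2015.

[7] J. H. B. Kemperman. On small sumsets in an abelian group. Acta Mathematica, 103:63–88, 1960.

[8] C. Launay, A. Desolneux, and B. Galerne. Determinantal point processes for image processing. SIAM Journal on Imaging Sciences, 14(1), 2021.

[9] R. Loewy. Principal minors and diagonal similarity of matrices. Linear Algebra and its Applications, 78:23–64, 1986.

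[10] H. S. Mantelos. A structural characterization of determinantally equivalent functions. arXiv:2604.03934, 2026.

[11] F. Villacis. Principal minors and absolute values. arXiv:2609.25499, 2026.
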